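\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\eps}{\varepsilon}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corl}{Corollary}

\begin{document}

\begin{center}
{\Large \textbf{Sharp degree bounds for symmetric and asymptotically normal estimators of the Hilbert-Schmidt independence criterion}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} The weighted estimator of the Hilbert-Schmidt Independence Criterion due to Manfoumbi Djonguet, Mbina Mbina and Nkiet is root-$n$ normal with or without independence, but its value depends on the ordering of the sample. For bounded, continuous, strictly positive definite kernels that characterize independence, we find the degree $d_n$ that a U-statistic needs in order to replace it. Root-$n$ normality for all laws, with a nondegenerate limit for independent nonconstant variables, is possible if and only if $d_n/\log n\to\infty$. The limits of the weighted estimator can be reproduced for all laws if and only if $d_n/\sqrt n\to\infty$. On a class of nondegenerate laws containing an independent two-by-two table, the smallest uniform error of normal approximation is $(\sqrt n/d_n)^{3+o(1)}$ for $\sqrt n\ll d_n\le n^{2/3}$. Hence $2/3$ is the exponent of the degree needed for the accuracy $n^{-1/2+o(1)}$, which the weighted estimator reaches with degree four. The lower bounds use finitely supported laws.

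\bigskip

\noindent\textbf{AMS subject classifications:} 62E20, 62G20, 46E22, 41A17.

\noindent\textbf{Key words:} Asymptotic normality; Hilbert-Schmidt independence criterion; U-statistic; Berry-Esseen bound; Polynomial inequalities.

\section{Introduction}

\noindent Dependence between random curves, or between other variables with values in metric spaces, is often measured by the Hilbert-Schmidt Independence Criterion (HSIC) of Gretton et al. (2005). Under independence, its empirical version is degenerate and its limit is a weighted sum of chi-squared variables. Following Ahmad (1993) and Makigusa and Naito (2020), Manfoumbi Djonguet et al. (2022) inserted weights in one term of this estimator and obtained a root-$n$ normal limit under both hypotheses. Their statistic changes when the observations are renumbered. So do the block statistic of Zhang et al. (2018), the cross statistic of Shekhar et al. (2023) and the martingale statistic of Laumann et al. (2026), which also have normal null limits. This raises the question whether the dependence on the ordering can be removed.

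Earlier results do not settle it. The uniqueness theorem of Halmos (1946) for symmetric estimators requires exact unbiasedness. When the kernel of a U-statistic varies with $n$, even a degenerate statistic of degree two can have a normal limit (Hall, 1984), and the degree may grow as well (Frees, 1989; Mentch and Hooker, 2016). The minimax bounds of Kalinke and Szab\'o (2024) and Cribeiro-Ramallo et al. (2026) concern the size of the estimation error, and Bei and Navjeevan (2026) exclude regular estimation of a degenerate functional on its own local scale. These bounds apply to symmetric and nonsymmetric estimators alike.

We show that symmetry can be restored only by statistics of high degree, and we identify three thresholds, $\log n$, $\sqrt n$ and $n^{2/3}$, each with a lower bound and a matching construction. Passing from symmetric statistics to polynomials and then using Markov-type inequalities is a classical method, in which the scale $\sqrt n$ is familiar (Minsky and Papert, 1969; Coppersmith and Rivlin, 1992; Nisan and Szegedy, 1994). Here it has to work with information on distributions only, since nothing is assumed about the moments of the estimators. Section 2 fixes the framework and Section 3 states the main results. Section 4 discusses functional variables, and Section 5 contains the proofs.

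\section{HSIC and symmetric estimators}

\noindent Let $\X$ and $\Y$ be separable metric spaces with at least two points each, and let $Z=(X,Y)$ have law $P$ on $\X\times\Y$. We consider positive definite kernels $K$ on $\X$ and $L$ on $\Y$ such that:

\bigskip
\noindent $(\mathscr A_1):$ $K$ and $L$ are continuous, $K(x,x)\le1$ and $L(y,y)\le 1$.
\bigskip

\noindent The value $1$ is only a normalization. Put $\phi(x,y)=L(y,\cdot)\otimes K(x,\cdot)$, $m_X=\E K(X,\cdot)$, $m_Y=\E L(Y,\cdot)$, $\mu=\E\phi(Z)$ and $\nu=m_Y\otimes m_X$. The HSIC is $H(P)=\|\mu-\nu\|_{\rm HS}^2\in[0,4]$. We also assume:

\bigskip
\noindent $(\mathscr A_2):$ the Gram matrices of $K$ and $L$ at distinct points are invertible, and $H(P)=0$ only if $P$ is a product law.
\bigskip

\noindent This holds for universal kernels on compact spaces, the setting of Manfoumbi Djonguet et al. (2022). Let $P_n$ be the empirical law of an i.i.d. sample $Z_1,\dots,Z_n$, and let $\widehat H_n=H(P_n)$. Their estimator is
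\begin{equation}\label{weighted}
\widehat H_{n,\gamma}=\widehat H_n-\frac2{n^3}\sum_{i,j,l=1}^n(w_{i,n}-1)K(X_i,X_j)L(Y_i,Y_l),
\end{equation}
where the weights are bounded, $\sum_i(w_{i,n}-1)=O(1)$ and $n^{-1}\sum_iw_{i,n}^2\to w^2(\gamma)>1$. They prove that $\sqrt n(\widehat H_{n,\gamma}-H(P))$ converges in distribution to $\mathcal N(0,\sigma_\gamma^2(P))$. Their variance can be written
\[
\sigma_\gamma^2(P)=\sigma_0^2(P)+\kappa^2v(P),
\]
where $\kappa=2(w^2(\gamma)-1)^{1/2}$, $v(P)=\Var\big(m_X(X)m_Y(Y)\big)\in[0,1]$, $\sigma_0^2(P)=\E\psi_P(Z)^2$, and
\[
\psi_P(x,y)=2\big\langle (L(y,\cdot)-m_Y)\otimes(K(x,\cdot)-m_X)-(\mu-\nu),\,\mu-\nu\big\rangle_{\rm HS}
\]
is the influence function of $H$. Thus $\sigma_0^2$ is the asymptotic variance of $\widehat H_n$, and it vanishes under independence. The null limit therefore comes entirely from the second term of (\ref{weighted}). For $w_{i,n}=1+(-1)^i\gamma$ and $n$ even, that term changes sign when each $Z_{2i-1}$ is exchanged with $Z_{2i}$. Averaging (\ref{weighted}) over all orderings only gives back $\widehat H_n+O(1/n)$.

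All statistics below are nonrandomized. A statistic has \emph{degree at most $d$} if it is a finite sum of bounded measurable functions, each depending on at most $d$ observations. These functions, and their bounds, may vary arbitrarily with $n$. Degree bounds add under multiplication. Both $\widehat H_n$ and $\widehat H_{n,\gamma}$ have degree at most $4$, and $v(P_n)$ has degree at most $6$. A statistic is \emph{symmetric} if it is invariant under permutations of the sample. By averaging over permutations, the symmetric statistics of degree at most $d\le n$ are exactly the U-statistics
\begin{equation}\label{ustat}
T=\binom nd^{-1}\sum_{i_1<\dots<i_d}h(Z_{i_1},\dots,Z_{i_d})
\end{equation}
with bounded symmetric $h$. They include V-statistics of degree $d$, and averages of any bounded estimator over all ordered subsamples of size $d$.

Fix distinct points $x_1,\dots,x_{r_1}$ of $\X$ and $y_1,\dots,y_{r_2}$ of $\Y$, with $r_1,r_2\ge2$. We call the set of pairs $(x_a,y_b)$ the \emph{table}, and number its cells from $0$ to $q=r_1r_2-1$. Laws on the table are identified with points of
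\[
\Sigma=\{p\in[0,1]^q:\ p_1+\dots+p_q\le1\}.
\]
Let $\widehat p\in\Sigma$ be the vector of observed frequencies. If the cell counts are $n_0,\dots,n_q$, then (\ref{ustat}) is a linear combination of products $\prod_c\binom{n_c}{a_c}$ with $\sum_ca_c=d$. Consequently, \emph{on the table, a symmetric statistic of degree at most $d$ is a polynomial of total degree at most $d$ in $\widehat p$}. We denote the statistic and the polynomial by the same letter.

Finally, $v(p)>0$ for almost all $p$. Indeed, let $p$ be interior. By $(\mathscr A_2)$, the vectors $(m_X(x_a))_a$ and $(m_Y(y_b))_b$ are nonzero. If $v(p)=0$, the first one must therefore be constant, and by $(\mathscr A_2)$ again this happens for at most one marginal law of $X$.

\section{Degree of symmetric estimators and asymptotic normality}

\noindent Let $4\le d_n\le n$. We first look for symmetric estimators such that
\begin{equation}\label{clt}
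\sqrt n\big(T_n-H(P)\big)\stackrel{\mathscr D}{\longrightarrow}\mathcal N\big(0,\sigma^2(P)\big),
\end{equation}
with a variance that does not vanish under independence.

\begin{thm}\label{t1}
Suppose that $(\mathscr A_1)$ and $(\mathscr A_2)$ are satisfied.

\noindent (a) Let $\liminf d_n/\log n<\infty$. If symmetric estimators of degree at most $d_n$ satisfy (\ref{clt}) for every $p\in\Sigma$, then $\sigma^2=\sigma_0^2$ on $\Sigma$. In particular, the limit is degenerate at every product law on the table.

\noindent (b) If $d_n/\log n\to\infty$, there are symmetric estimators of degree at most $d_n$ satisfying (\ref{clt}) for every $P$, with $\sigma^2(P)>0$ whenever $X$ and $Y$ are independent and neither is almost surely constant.
\end{thm}

\noindent The variance obtained in (b) jumps at the null hypothesis, whereas $\sigma_\gamma^2$ is continuous. Continuity requires a much higher degree.

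\begin{thm}\label{t2}
Suppose that $(\mathscr A_1)$ and $(\mathscr A_2)$ are satisfied.

\noindent (a) Let $\liminf d_n/\sqrt n<\infty$. If symmetric estimators of degree at most $d_n$ satisfy (\ref{clt}) for every $p$ in a nonempty open subset $O$ of the interior of $\Sigma$, then $\sigma^2=\sigma_0^2$ almost everywhere in $O$. In particular, $\sigma^2$ vanishes at each product law in $O$ at which it is continuous, and $\sigma^2\neq\sigma_\gamma^2$ almost everywhere in $O$.

\noindent (b) If $d_n/\sqrt n\to\infty$, there are symmetric estimators of degree at most $d_n$ satisfying (\ref{clt}) with $\sigma^2(P)=\sigma_\gamma^2(P)$ for every $P$.
\end{thm}

\noindent Part (a) is an asymptotic counterpart of Halmos's theorem: up to degree $O(\sqrt n)$, a symmetric estimator cannot inflate its limiting variance on a set of tables of positive measure.

We next quantify what happens beyond $\sqrt n$. Let $f:\X\times\Y\to[0,1/2]^q$ be continuous and let $\eta>0$. Among all laws on $\X\times\Y$, consider
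\[
\mathcal P=\big\{P:\ v(P)>\eta\ \text{ and all eigenvalues of }\Cov_P f(Z)\text{ exceed }\eta\big\}.
\]
We assume:

\bigskip
\noindent $(\mathscr A_3):$ $\mathcal P$ contains a product law $p_0$ in the interior of $\Sigma$.
\bigskip

\noindent For a two-by-two table, one may take $f(x,y)=(a(x),b(y),a(x)b(y))$, where $a$ and $b$ are continuous with values in $[0,1/2]$, $a(x_1)\ne a(x_2)$ and $b(y_1)\neq b(y_2)$. Every product law with $v(P)>0$ under which $a(X)$ and $b(Y)$ are nonconstant then belongs to $\mathcal P$ for small $\eta$. In particular, $(\mathscr A_3)$ holds for small $\eta$.

Fix $\bar\sigma$ such that $2/\bar\sigma\le\sigma_\gamma\le\bar\sigma/2$ on $\mathcal P$. With $\Phi$ the standard normal distribution function, define
\begin{equation}\label{delta}
\Delta_n(T)=\sup_{P\in\mathcal P}\ \inf_{1/\bar\sigma\le\sigma\le\bar\sigma}\ \sup_{t\in\R}\Big|\PP_P\big(\sqrt n(T-H(P))\le t\big)-\Phi(t/\sigma)\Big|.
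\end{equation}
Let $\Delta_{n,d}$ be the infimum of $\Delta_n(T)$ over symmetric statistics of degree at most $d$.

\begin{thm}\label{t3}
Suppose that $(\mathscr A_1)$ to $(\mathscr A_3)$ are satisfied, and let $\delta>0$. There are positive constants $c$, $C$ and $n_*$ such that, if $n\ge n_*$ and $\lambda=d/\sqrt n$ lies in $[2,n^{1/(2q)}]$,
\[
c\,(\lambda\log\lambda)^{-q}\ \le\ \Delta_{n,d}\ \le\ C\,\lambda^{-q+\delta}.
\]
The lower bound holds even if the supremum in (\ref{delta}) is restricted to $\mathcal P\cap\Sigma$. The upper bound holds with the choice $\sigma=\sigma_\gamma(P)$.
\end{thm}

\begin{corl}\label{cor}
Suppose that $(\mathscr A_1)$ to $(\mathscr A_3)$ are satisfied with $r_1=r_2=2$, and let $d=\lfloor n^\beta\rfloor$ with $0<\beta\le1$. Then $\liminf\Delta_{n,d}>0$ if $\beta\le1/2$, and
\[
\Delta_{n,d}=n^{3/2-3\beta+o(1)}\qquad\text{if }1/2<\beta\le2/3.
\]
One has $\Delta_{n,d}\le n^{-1/2+o(1)}$ if and only if $\beta\ge2/3$. In comparison, $\Delta_n(\widehat H_{n,\gamma})=O(n^{-1/2}\log n)$.
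\end{corl}

\noindent The upper bounds in Theorems \ref{t2} and \ref{t3} come from one construction. It makes sense for any integer $q\ge1$ and any measurable $f$ with values in $[0,1/2]^q$. Lemma \ref{gauss} below provides a function $F$ on the $q$-dimensional torus which has an exactly normal distribution and only finitely many singular points. It also provides trigonometric approximations $F_m$ of $F$. Put
\[
Q_J(t)=t\sum_{j=0}^{J-1}c_j(1-t)^j,\qquad c_j=4^{-j}\binom{2j}j,\qquad J=\lceil\log^2n\rceil .
\]
The $c_j$ decrease to $0$, so the binomial series gives
\begin{equation}\label{root}
0\le\sqrt t-Q_J(t)\le c_J(1-t)^J\qquad(0\le t\le1).
\end{equation}
Let $\vartheta_n=\arccos\big(n^{-1}\sum_if(Z_i)\big)$, coordinate by coordinate. For integers $k\geq\sqrt n$ and $m\ge1$, our estimator is
\begin{equation}\label{est}
T_n=\widehat H_n+\frac\kappa{\sqrt n}\,Q_J\big(v(P_n)\big)\,F_m(k\vartheta_n).
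\end{equation}
It is symmetric. As $\cos(j\arccos t)$ is a polynomial of degree $j$, its degree is at most $qkm+6J$. Its second term extracts nearly Gaussian noise from a sample mean. Its role is to show that the lower bounds are sharp, and we do not claim that it gives a more powerful test.

Changing the normalization does not lower the exponent $1/2$, provided that normality is also required under local alternatives.

\begin{prop}\label{p1}
Suppose that $(\mathscr A_1)$ and $(\mathscr A_2)$ are satisfied, and let $p_0$ be a product law in the interior of $\Sigma$. Let $T_n$ be symmetric, of degree at most $n^{1/2-\delta}$ for some $\delta>0$, and bounded in probability uniformly on a neighbourhood of $p_0$. Then there are no constants $s_n(h)>0$ such that, for every $h\in\R^q$, $(T_n-H(p_n))/s_n(h)$ converges to $\mathcal N(0,1)$ under $p_n=p_0+h/\sqrt n$.
\end{prop}

\section{Functional variables}

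\noindent Gaussian kernels on $\mathrm L^2([0,1])$ satisfy $(\mathscr A_1)$ and $(\mathscr A_2)$; see Ziegel et al. (2024) and Szab\'o and Sriperumbudur (2018). Our results therefore apply to random curves. Samples from a table contain repeated curves, which is unusual for functional data. The uniform lower bound, however, does not depend on such ties.

\begin{prop}\label{p2}
Suppose that $(\mathscr A_1)$ to $(\mathscr A_3)$ are satisfied and that none of the points $x_a$, $y_b$ is isolated. Let $\rho_n>0$ be arbitrary. The lower bound of Theorem \ref{t3} still holds when (\ref{delta}) is restricted to laws whose marginals have no atom of mass greater than $\rho_n$.
\end{prop}

\noindent If $n^2\rho_n\to0$, ties have vanishing probability under these laws. The laws used in the proof are nevertheless finitely supported. We make no claim about smaller models, such as those dominated by a fixed atomless measure.

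\section{Proofs}

\noindent We write $B(x,R)$ for a closed Euclidean ball. The letters $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Technical lemmas}

\noindent A polynomial $D$ of degree at most $d$ which is bounded by $1$ on $[-1,1]$ satisfies $|D'(0)|\le d$ (Bernstein) and $|D(t)|\le(2|t|)^d$ for $|t|\ge1$ (Chebyshev). We apply these inequalities along lines in $\R^q$.

\begin{lem}\label{poly}
(a) Let $D$ be a polynomial of degree at most $d$ on $\R^q$, let $x_0\in\R^q$ and $R>0$. There is $x^*\in B(x_0,R/2)$ such that $|D|\ge|D(x_0)|/2$ on $B(x^*,R/(168d))$.

\noindent (b) For large $n$, uniformly for $p$ in a compact subset of the interior of $\Sigma$ and for $\sqrt q/n\le\rho\le n^{-1/2}$, one has $\PP_p(|\widehat p-p|\le\rho)\ge c(\sqrt n\rho)^q$.
\end{lem}

\noindent\textit{Proof.} (a) We may take $x_0=0$, $R=1$ and $D\neq0$. Put $G=(1-|x|^2)^{10d}D$ and $M=\max_{B(0,1/4)}|D|$. Chebyshev's inequality gives $|G|\le(3/4)^{10d}8^dM$ for $1/2\le|x|\le1$, while $\max_{B(0,1/4)}|G|\ge(15/16)^{10d}M$. As $(5/4)^{10}>8$, the maximum $A$ of $|G|$ on $B(0,1)$ is attained at some $x^*\in B(0,1/2)$. Moreover, $A\ge|D(0)|$. Since $G$ has degree at most $21d$, Bernstein's inequality gives $|\nabla G|\le84dA$ on $B(0,3/4)$. Hence $|D|\ge|G|\ge A/2$ on $B(x^*,1/(168d))$.

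(b) The ball contains at least $c(n\rho)^q$ points of $n^{-1}\mathbb Z^q$. By Stirling's formula, each has probability at least $cn^{-q/2}$. \hfill$\square$

\bigskip

In the next three lemmas, $q\ge1$ is arbitrary. The torus $\mathbb T^q=(\R/2\pi\mathbb Z)^q$ carries its uniform probability. Put $S=\{0,\pi\}^q$ and $\varrho(x)=(\sum_j\sin^2x_j)^{1/2}$. This function is $1$-Lipschitz and comparable to the distance to $S$. A smooth function $u$ on $\mathbb T^q\setminus S$ has \emph{index} $\beta$ if
\[
|\partial^\alpha u|\le C_{\alpha,\eps}\,\varrho^{\beta-|\alpha|-\eps}\quad\text{for all multi-indices $\alpha$ and all $\eps>0$.}
\]
Indices add under multiplication, and differentiation lowers the index by one. If also $|u|\ge c_\eps\varrho^{\beta+\eps}$ for all $\eps>0$, then $1/u$ has index $-\beta$. We call a real function $u$ \emph{steep} if it has index $0$ and $|\nabla u|\ge c_\eps\varrho^{-1+\eps}$ for all $\eps>0$.

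\begin{lem}\label{phase}
Let $u$ be steep and let $a$ have index $\beta>-q$. There is $c>0$ such that, for every $N$,
\[
\Big|\int_{\mathbb T^q}a(x)e^{i(su(x)-j\cdot x)}dx\Big|\le C_N(1+|s|)^{-N}\qquad(s\in\R,\ j\in\mathbb Z^q,\ |j|\le c|s|).
\]
\end{lem}

\noindent\textit{Proof.} Functions of index $\beta$ are integrable, so we may suppose $|s|\ge1$. Take $c=\frac12\inf|\nabla u|>0$ and $b=j/s$. Then $|\nabla u-b|\ge|\nabla u|/2$, so the field $V=(\nabla u-b)/|\nabla u-b|^2$ has index $1$, uniformly in $b$. Applying $V\cdot\nabla$ to the exponential multiplies it by $is$. Integration by parts therefore replaces $a$ by $-(is)^{-1}\operatorname{div}(aV)$; the boundary terms on spheres of radius $\rho$ around $S$ are $O(\rho^{\beta+q-\eps})$ and tend to $0$. Since $\operatorname{div}(aV)$ again has index $\beta$, this step can be repeated $N$ times. \hfill$\square$

\begin{lem}\label{gauss}
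There is a steep function $F$, even in each variable, whose distribution on $\mathbb T^q$ is $\mathcal N(0,1)$. There are also real trigonometric polynomials $F_m$, even and of degree at most $m$ in each variable, such that, for all $\delta\in(0,1)$ and all $N$,
\[
|F_m(x)-F(x)|\le C_{\delta,N}\,m^{-N}\quad\text{whenever }\varrho(x)\ge m^{\delta-1}.
\]
\end{lem}

\noindent\textit{Proof.} The critical points of $G_0(x)=\sum_j\cos x_j$ are the points of $S$, and they are nondegenerate. Apart from the maximum $e_+$ and the minimum $e_-$, they are saddles. We first remove the singularities that the saddles produce in the distribution of $G_0$.

Choose a smooth increasing diffeomorphism $g$ of $(0,1]$ with $g(t)=1/\log(1/t)$ near $0$ and $g(t)=t$ for $t\ge1/2$. For each saddle $e$ and $0<|y|<1$, put $\chi(e+y)=e+g(|y|)y/|y|$, and let $\chi$ be the identity elsewhere. Then $G=G_0\circ\chi$ is even in each variable. Outside $S$, it is smooth and has no critical point.

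At small distance $t$ from a saddle, $|\partial^\alpha G|\le C_\alpha t^{-|\alpha|}$. The singular values of the differential of $\chi$ are $g'(t)$ and $g(t)/t$, and $|(\nabla G_0)\circ\chi|\ge cg(t)$. Hence $|\nabla G|\ge c/(t\log^3(1/t))$. Near $e_\pm$, the function $G$ is smooth, $q\mp G\asymp\varrho^2$ and $|\nabla G|\asymp\varrho$. It follows that $\log((q+G)/(q-G))$ is steep. By Lemma \ref{phase} with $a=1$ and $j=0$, its distribution has a smooth density. So the distribution function $\Lambda$ of $G$ is continuous, and smooth on $(-q,q)$. Each level in $(-q,q)$ is attained at a point outside $S$, where $G$ is a submersion, so $\Lambda'>0$ on this interval.

Define $F=\Phi^{-1}\circ\Lambda\circ G$. Its distribution is $\mathcal N(0,1)$, and the estimates above give steepness away from $e_\pm$. Near $e_+$, use the coordinates $y_j=\sqrt2\sin(x_j/2)$, in which $q-G=|y|^2$. Then $1-\Lambda(G)=|y|^q\,b(|y|)$ with $b$ smooth and positive near $0$. Therefore
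\[
F=\Psi\big(q\log|y|+\log b(|y|)\big),\qquad\Psi(t)=\Phi^{-1}(1-e^t).
\]
One has $\Psi'=-\mathcal R\circ\Psi$, where $\mathcal R(x)=\int_0^\infty e^{-xs-s^2/2}ds$ is Mills' ratio. On $[0,\infty)$, $\mathcal R$ and its derivatives are bounded, and $\mathcal R(x)\ge1/(1+x)$. For $t\le-1$ we have $0\le\Psi(t)\le\sqrt{2|t|}$. Thus every derivative of $\Psi$ is bounded there, and $|\Psi'(t)|\ge1/(1+\sqrt{2|t|})$. This proves steepness near $e_+$, and $e_-$ is treated in the same way.

Let $\mathcal S$ be a real Schwartz function, even in each variable, whose Fourier transform is supported in $[-1,1]^q$ and equals $1$ near $0$. Then $F_m(x)=\int_{\R^q}F(x-y/m)\mathcal S(y)dy$ is a trigonometric polynomial of the required form. Suppose $\varrho(x)\ge m^{\delta-1}$, and subtract from $F(x-y/m)$ its Taylor polynomial in $y$ of degree $M-1$. The integral of this polynomial against $\mathcal S$ is $F(x)$. For $|y|\le m^\delta/2$, the remainder is at most
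\[
C(|y|/m)^M\varrho(x)^{-M-1}\le C|y|^Mm^{1-M\delta}.
\]
The region $|y|>m^\delta/2$ contributes $O(m^{-N})$, because $\mathcal S$ decays rapidly, $F$ is integrable on the torus, and the coefficients of the Taylor polynomial are $O(m)$. It remains to take $M\ge(N+1)/\delta$. \hfill$\square$

\begin{lem}\label{coupling}
Let $f$ be measurable with values in $[0,1/2]^q$, let $n\ge2$ and $\omega=k/\sqrt n\ge1$. For each $P$, there is a nonrandom $\theta\in\R^q$, and the sample can be coupled with a centred Gaussian vector $(\xi_0,\xi)\in\R\times\R^q$, so that with probability at least $1-C/n$,
\[
\big|\sqrt n(\widehat H_n-H(P))-\xi_0\big|+|v(P_n)-v(P)|+|k\vartheta_n-\theta-\omega\xi|\le C\frac{\omega\log n}{\sqrt n}.
\]
Here $C$ depends only on $q$, $\Var\xi_0=\sigma_0^2(P)$, and the smallest eigenvalue of $\Cov\xi$ is at least that of $\Cov f(Z)$.
\end{lem}

\noindent\textit{Proof.} We apply Hoeffding's inequality in Hilbert spaces (Pinelis, 1994). With probability at least $1-C/n$, the sample means of $K(X,\cdot)$, $L(Y,\cdot)$, $\phi(Z)$, $\phi(Z)\otimes\phi(Z)$ and $f(Z)$ are within $C\sqrt{\log n/n}$ of their expectations. Both $H$ and $v=\langle\E(\phi\otimes\phi),\nu\otimes\nu\rangle-\langle\mu,\nu\rangle^2$ are polynomials in these expectations. This gives the bound for $v(P_n)$ and, by Taylor's formula,
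\begin{align*}
\sqrt n(\widehat H_n-H(P))&=n^{-1/2}\textstyle\sum_i\psi_P(Z_i)+O(n^{-1/2}\log n),\\
\sqrt n(\vartheta_n-\arccos\E f)&=n^{-1/2}\textstyle\sum_iA(f(Z_i)-\E f)+O(n^{-1/2}\log n),
\end{align*}
where $A$ is diagonal with entries in $[-2/\sqrt3,-1]$.

We now use the theorem of Zaitsev (1987) in its coupling form. For each $x>0$, a sum of independent centred vectors of norm at most $M$ can be coupled with a centred Gaussian vector of the same covariance, so that their distance exceeds $x$ with probability at most $Ce^{-cx/M}$. The constants depend only on the dimension. We apply this to the vectors $(\psi_P(Z_i),A(f(Z_i)-\E f))$ with $x=C\log n$, and take $\theta=k\arccos\E f$. \hfill$\square$

\subsection{Proof of Theorem \ref{t1}}

\noindent (a) Write $\|D\|=\max_\Sigma|D|$. We use two inequalities for polynomials of degree at most $d$. The first is Markov's inequality $\max_\Sigma|\nabla D|\le Cd^2\|D\|$ (Wilhelmsen, 1974). The second follows from the Remez inequality of Brudnyi and Ganzburg (1973): for every $\beta>0$ there is $\eps>0$ such that $\|D\|\le e^{\beta d}\sup_E|D|$ for all measurable $E\subset\Sigma$ with $\Leb(\Sigma\setminus E)\le\eps$.

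Pass to a subsequence on which $d_n\le A\log n$, and let $D_n$ be the polynomial $T_n-H$. By (\ref{clt}), $\sqrt nD_n(\widehat p)$ is tight under each $p$. So the closed sets
\[
E_M=\Big\{p:\ \sup_n\PP_p\big(\sqrt n|D_n(\widehat p)|>M\big)\le1/3\Big\}
\]
increase to $\Sigma$. Since $\E_p|\widehat p-p|^2\le1/n$, we have $\PP_p(|\widehat p-p|>2/\sqrt n)\le1/4$. Each $p\in E_M$ is therefore within $2/\sqrt n$ of a point of $\Sigma$ at which $|D_n|\le M/\sqrt n$. Hence
\[
\sup_{E_M}|D_n|\le n^{-1/2}\big(M+Cd_n^2\|D_n\|\big).
\]
Take $\beta=1/(4A)$, and $M$ large enough for the Remez inequality to apply to $E_M$. Then $\|D_n\|\le n^{-1/4}(M+Cd_n^2\|D_n\|)$. It follows that $\|D_n\|=O(n^{-1/4})$ and $\max_\Sigma|\nabla D_n|\to0$. Consequently, for every $p$,
\[
\sqrt n(T_n-H(p))=\sqrt n(H(\widehat p)-H(p))+\sqrt nD_n(p)+o_p(1).
\]
The middle term is nonrandom. Comparing the moduli of the characteristic functions gives $\sigma^2(p)=\sigma_0^2(p)$.

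\medskip
\noindent (b) If $(O_j)_{j\ge1}$ is a countable base of a separable metric space, then $\sum_j3^{-j}\mathbf 1_{O_j}$ is a measurable injection into $[0,1/2]$. Let $a$ and $b$ be such injections on $\X$ and $\Y$, and let $\widehat c_n$ be the empirical covariance of $a(X)$ and $b(Y)$. Put
\[
T_n=\widehat H_n+\widehat c_n\,(1-\widehat H_n/4)^k,\qquad k=\big\lfloor\min\{(d_n-2)/4,\sqrt n\}\big\rfloor .
\]
This statistic is symmetric and has degree at most $d_n$. Under independence, $\widehat H_n=O_p(1/n)$ and the last factor tends to $1$ in probability. So (\ref{clt}) holds with $\sigma^2=\Var a(X)\Var b(Y)$. Otherwise $H(P)>0$, and with probability tending to one the last factor is at most $e^{-kH(P)/8}=o(n^{-1/2})$. Then (\ref{clt}) holds with $\sigma^2=\sigma_0^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}

\noindent (a) Pass to a subsequence on which $d_n\le A\sqrt n$. It suffices to treat the case where $O$ is an open ball. With $D_n=T_n-H$ as before, define on $\R^q$
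\[
u_n(x)=\sqrt nD_n(\lfloor nx\rfloor/n),\qquad g_n=e^{iu_n}.
\]
We shall show that local averages of $g_n$ converge to $b(p)=\exp\{-(\sigma^2(p)-\sigma_0^2(p))/2\}$, and then that $g_n$ oscillates too slowly for this limit to be less than $1$.

Let $\epsilon$ be uniform on $[0,1)^q$ and independent of the sample, and put $\zeta_n=\sqrt n(\widehat p+\epsilon/n-p)$. By the multinomial local limit theorem and Scheff\'e's lemma, $\zeta_n$ converges in total variation to a nondegenerate centred normal law, with density $\varphi_p$. Moreover,
\[
\sqrt n(T_n-H(p))=u_n(p+\zeta_n/\sqrt n)+\nabla H(p)\cdot\zeta_n+o_p(1).
\]
Set $\mathcal K_p(z)=e^{i\nabla H(p)\cdot z}\varphi_p(z)$, so that $\int\mathcal K_p=e^{-\sigma_0^2(p)/2}$. By (\ref{clt}),
\[
I_n(p):=\int g_n(p+z/\sqrt n)\mathcal K_p(z)dz\longrightarrow I(p):=e^{-\sigma^2(p)/2}\qquad(p\in O).
\]

We now use the translation argument from Le Cam's almost everywhere convolution theorem (see van der Vaart, 1998, Section 8.6). Extend $I_n$ and $I$ by zero outside $O$. Bounded convergence and continuity of translations give $I_n(\cdot+h/\sqrt n)\to I$ in $\mathrm L^1$ for each $h$. Along a further subsequence, this convergence holds at almost every $p\in O$, simultaneously for all $h\in\mathbb Q^q$. The map $p\mapsto\mathcal K_p$ is continuous into $\mathrm L^1$. For such $p$ and $h$ we thus obtain
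\[
\int\big(g_n(p+z/\sqrt n)-b(p)\big)\mathcal K_p(z-h)dz\longrightarrow0 .
\]
The Fourier transform of $\mathcal K_p$ has no zero. By Wiener's Tauberian theorem, its translates span a dense subspace of $\mathrm L^1$, and so do its rational translates. Therefore, for almost every $p\in O$ and every $\rho>0$,
\begin{equation}\label{avg}
\rho^{-q}\int_{[0,\rho]^q}g_n(p+z/\sqrt n)dz\longrightarrow b(p).
\end{equation}
In particular, $b\le1$ almost everywhere.

Let $e(M)=\limsup_n\Leb\{x\in O:|u_n(x)|>M\}$. By Fubini's theorem and Fatou's lemma,
\[
e(M)\le\int_O\limsup_n\Leb\big\{z\in[0,1]^q:|u_n(p+z/\sqrt n)|>M\big\}\,dp .
\]
For each $p$, the integrand tends to $0$ as $M\to\infty$. This is because $u_n(p+\zeta_n/\sqrt n)$ is tight, $\zeta_n$ converges in total variation, and $\varphi_p$ is bounded below on $[0,1]^q$. Hence $e(M)\to0$.

Let $u_n^M$ be $u_n$ truncated at $\pm M$. On each line parallel to a coordinate axis, $D_n$ has at most $d_n$ intervals of monotonicity, so $u_n^M$ has total variation at most $2Md_n$. Changing one coordinate at a time, we get $\int_O|u_n^M(p+y)-u_n^M(p)|dp\le CMd_n|y|$ for $|y|\le1$. Uniformly in $z\in[0,\rho]^q$, it follows that
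\[
\int_O|g_n(p+z/\sqrt n)-g_n(p)|dp\le CMA\rho+4e(M)+o(1).
\]
Since $|g_n|=1$, averaging over $z$ and using (\ref{avg}) gives
\[
\int_O(1-b(p))dp\le CMA\rho+4e(M).
\]
Letting $\rho\to0$ and then $M\to\infty$ yields $b=1$ almost everywhere. The remaining assertions follow from the continuity of $\sigma_0^2$ and from the fact that $v>0$ almost everywhere.

\medskip
\noindent (b) We use (\ref{est}) in dimension one, with a measurable injection $f:\X\times\Y\to[0,1/2]$ and
\[
m=\big\lfloor\min\{(d_n/\sqrt n)^{1/3},\log n\}\big\rfloor,\qquad k=m\lceil\sqrt n\rceil .
\]
The degree is at most $d_n$ for large $n$; for the other values of $n$ we take $\widehat H_n$. If $P$ is a point mass, then $T_n=H(P)=\sigma_\gamma^2(P)=0$, because $Q_J(0)=0$.

Otherwise $\Var\xi>0$ in Lemma \ref{coupling}, and the error in that lemma tends to $0$. For real $s$ and a nonzero integer $j$, $\Var(s\xi_0+j\omega\xi)\to\infty$. Convergence of characteristic functions on $\R\times\mathbb T$ then shows that
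\[
\big(\sqrt n(\widehat H_n-H(P)),\ k\vartheta_n\bmod2\pi\big)\stackrel{\mathscr D}{\longrightarrow}(\xi_0,U),
\]
where $U$ is uniform and independent of $\xi_0$. By Lemma \ref{gauss}, $F_m\to F$ locally uniformly outside $S$. By (\ref{root}), $Q_J(v(P_n))\to\sqrt{v(P)}$ in probability. So $\sqrt n(T_n-H(P))$ converges in distribution to $\xi_0+\kappa\sqrt{v(P)}F(U)$, whose law is $\mathcal N(0,\sigma_\gamma^2(P))$. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}}

\noindent Here $q\ge3$, so that $d\le n^{2/3}$.

\medskip
\noindent\textit{Lower bound.} Choose $R\le1$ such that $B(p_0,4R)$ lies in $\mathcal P$ and in the interior of $\Sigma$. Put $\eps=c_0(\lambda\log\lambda)^{-q}$, with $c_0$ small, and $\ell=\log(1/\eps)=O(\log n)$. Suppose that $T$ is symmetric, has degree at most $d$, and has error less than $\eps$ in (\ref{delta}) at every $p\in B(p_0,4R)$. The constants below do not depend on $c_0$, but the lower limit on $n$ may.

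We first bound the polynomial $D=\sqrt n(T-H)$. By Hoeffding's inequality, there is $C_1\ge1$ such that
\begin{equation}\label{hoef}
\PP_p(|\widehat p-p|>t_n)\le\eps,\qquad t_n=C_1\sqrt{\ell/n}.
\end{equation}
The normal approximation gives $\PP_p(\sqrt n|T-H(p)|>\bar\sigma\sqrt{2\ell})\le3\eps$. As $H$ is Lipschitz on $\Sigma$,
\[
\PP_p\big(|D(\widehat p)|>C_2\sqrt\ell\big)\le4\eps\qquad\text{for }p\in B(p_0,4R).
\]
On the other hand, for each $x_0\in B(p_0,2R)$, Lemma \ref{poly} provides $x^*\in B(p_0,3R)$ with
\[
\PP_{x^*}\big(|D(\widehat p)|\ge|D(x_0)|/2\big)\ge c\lambda^{-q}>4\eps,
\]
if $c_0$ is small. Comparing the two bounds, and then using Bernstein's inequality, we find $C_3\geq1$ such that
\begin{equation}\label{lip}
|D|\le2C_2\sqrt\ell\ \text{ on }B(p_0,2R),\qquad|\nabla D|\le C_3d\sqrt\ell\ \text{ on }B(p_0,R).
\end{equation}

Next we find a law under which the upper tail of $T$ ends too abruptly. Let $M_j$ be the maximum of $D$ on $B(p_0,jt_n)$, for integers $0\le j\le4C_2\ell+2$. For large $n$, these balls lie in $B(p_0,R)$. Since $0\le H(x)\le C|x-p_0|^2$, we also have $0\le\sqrt nH\le C\ell^3/\sqrt n\le\ell^{-1/2}$ on them. By (\ref{lip}), some $j\le4C_2\ell+1$ satisfies $M_{j+1}\le M_j+\ell^{-1/2}$. Let $p\in B(p_0,jt_n)$ satisfy $D(p)=M_j$, and consider under $p$ the variable
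\[
W=\sqrt n(T-H(p))=D(\widehat p)+\sqrt n(H(\widehat p)-H(p)).
\]
If $|\widehat p-p|\le t_n$, then $W\le M_j+2\ell^{-1/2}$. If $|\widehat p-p|\le1/(C_3d\ell)$, then $W\ge M_j-2\ell^{-1/2}$. By (\ref{hoef}) and Lemma \ref{poly}(b),
\begin{equation}\label{tails}
\PP_p(W>M_j+2\ell^{-1/2})\le\eps,\qquad\PP_p(W\ge M_j-2\ell^{-1/2})\ge c(\lambda\ell)^{-q}.
\end{equation}

Let $\sigma$ be a scale for which the error at $p$ is less than $\eps$. Define $z\in[0,\sqrt{2\ell}]$ by $1-\Phi(z)=2\eps$. The first inequality in (\ref{tails}) gives $(M_j+2\ell^{-1/2})/\sigma\ge z$. The normal hazard rate is at most $1+z$ on $(-\infty,z]$. The second inequality therefore gives
\[
c(\lambda\ell)^{-q}\le\eps+1-\Phi(z-4\bar\sigma\ell^{-1/2})\le\eps+2\eps\,e^{4\bar\sigma(1+z)/\sqrt\ell}\le C\eps .
\]
Since $\ell\le C\log(1/c_0)\log\lambda$, this implies $c_0\log^q(1/c_0)\ge c$, which is false for small $c_0$.

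\medskip
\noindent\textit{Upper bound.} We prove the bound $C\lambda^{-q+2q\delta}$ for $0<\delta<1/2$, which suffices. As $\Delta_{n,d}\le1$, we may suppose that $\lambda$ exceeds a large constant. We use (\ref{est}) with the function $f$ that defines $\mathcal P$, and with
\[
k=\lceil\lambda^\delta\sqrt n\rceil,\qquad m=\lfloor\lambda^{1-\delta}/(4q)\rfloor .
\]
The degree is at most $d/2+6J\le d$ for large $n$. Fix $P\in\mathcal P$; all constants below are uniform in $P$. In the notation of Lemma \ref{coupling}, put
\[
\tau=\kappa\sqrt{v(P)}\in[\kappa\sqrt\eta,\kappa],\qquad U=\theta+\omega\xi\bmod2\pi,\qquad W=\xi_0+\tau F(U).
\]

We first study $W$. Its two terms need not be independent: on the table, $\xi_0$ is a linear function of $\xi$. In general, write $\xi_0=b\cdot\xi+\xi'$ with $\xi'$ independent of $\xi$. Then $|b|\le\sigma_0(P)/\sqrt\eta\le C_0$, and
\[
G_j(s):=\E e^{i(s\xi_0+\omega j\cdot\xi)}\le e^{-\eta|sb+\omega j|^2/2},\qquad\sum_{j\in\mathbb Z^q}G_j(s)\le C .
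\]
So the complex measure $\E[e^{is\xi_0};U\in dx]$ has an absolutely convergent Fourier series. In particular, $U$ has a bounded density. For every function $a$ of index greater than $-q$,
\[
\E\big[a(U)e^{isW}\big]=\sum_je^{ij\cdot\theta}G_j(s)\int a(x)e^{i(s\tau F(x)-j\cdot x)}dx .
\]
We split the terms with $j\ne0$ into two groups. If $\omega|j|\ge2C_0|s|$, then $G_j(s)\le e^{-\eta\omega^2|j|^2/8}$ and $\omega|j|\ge c(\omega+|s|)$. These terms have a sum of modulus at most $Ce^{-c(\omega+|s|)^2}$. If $\omega|j|<2C_0|s|$, then $|s|\ge c\omega$ and $|j|\le2C_0|s|/\omega$. As $\omega$ is large, Lemma \ref{phase} applies to each of these integrals. Hence, for every $N$,
\begin{equation}\label{fourier}
\Big|\E\big[a(U)e^{isW}\big]-e^{-s^2\sigma_0^2(P)/2}\int ae^{is\tau F}\Big|\le C_N(\omega+|s|)^{-N}.
\end{equation}

For $a=1$, the subtracted term is $e^{-s^2\sigma_\gamma^2(P)/2}$. The left side of (\ref{fourier}) is then also at most $C|s|$, because $\E|W|\le C$. Esseen's smoothing inequality gives, for every $N$,
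\begin{equation}\label{kolm}
\sup_t\big|\PP(W\le t)-\Phi(t/\sigma_\gamma(P))\big|\le C_N\,\omega^{-N}.
\end{equation}

From now on, take $a=\varrho^{-2}\ge1/q$, whose index is $-2>-q$. By (\ref{fourier}) and Lemma \ref{phase}, the measure $\E[a(U);W\in dt]$ has a Fourier transform bounded by $C(1+|s|)^{-2}$. It therefore has a bounded density. For $0<\eps<1/2$ and $A>0$, it follows that
\[
\PP\big(|W-t|\le\eps a(U),\ A\le a(U)<2A\big)\le A^{-1}\E\big[a(U);|W-t|\le2\eps A\big]\le C\eps .
\]
Summing over dyadic values of $A$, and using $\PP(a(U)>1/\eps)\le C\eps$, we get
\begin{equation}\label{anti}
\sup_t\PP\big(|W-t|\le\eps a(U)\big)\le C\eps\log(1/\eps).
\end{equation}

It remains to compare $T_n$ with $W$. Put $\zeta=\omega\log n/\sqrt n$. Since $\sqrt n\ge\lambda^q$, we have $\zeta\le C\lambda^{\delta-q}\log\lambda$, which is much smaller than $1/m$. Let $E$ be the event on which the conclusion of Lemma \ref{coupling} holds and $\varrho(U)\ge2m^{\delta-1}$. As $S$ is finite and $U$ has a bounded density,
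\[
\PP(E^c)\le C/n+Cm^{-q(1-\delta)}\le C\lambda^{-q+2q\delta}.
\]
On $E$, we have $\varrho\ge\varrho(U)/2\ge m^{\delta-1}$ along the short segment from $U$ to $k\vartheta_n\bmod2\pi$. We also have $|F|+|\nabla F|\le Ca$ everywhere outside $S$. Lemma \ref{gauss} and (\ref{root}) then give, on $E$,
\[
|F_m(k\vartheta_n)-F(U)|\le Cm^{-q}+C\zeta a(U),\qquad|\kappa Q_J(v(P_n))-\tau|\le C\zeta .
\]
Therefore $|\sqrt n(T_n-H(P))-W|\le\eps a(U)$ on $E$, with $\eps=C\lambda^{-q+q\delta}$. Consequently,
\[
\big|\PP\big(\sqrt n(T_n-H(P))\le t\big)-\PP(W\le t)\big|\le\PP(E^c)+\PP\big(|W-t|\le\eps a(U)\big).
\]
The result follows from (\ref{anti}), and from (\ref{kolm}) with $N\ge q/\delta$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

\noindent The assertions about $\Delta_{n,d}$ follow from Theorem \ref{t3} with $q=3$, since $\Delta_{n,d}$ is nonincreasing in $d$. For the weighted estimator, let $\widehat\nu$ be the empirical version of $\nu$ and put $V_n=n^{-1/2}\sum_i(w_{i,n}-1)(\phi(Z_i)-\mu)$. Then
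\[
\sqrt n(\widehat H_{n,\gamma}-\widehat H_n)=-2\langle V_n,\nu\rangle-2\langle V_n,\widehat\nu-\nu\rangle+O(n^{-1/2}).
\]
We apply Hoeffding's inequality as in Lemma \ref{coupling}. With probability at least $1-C/n$, the variable $\sqrt n(\widehat H_{n,\gamma}-H(P))$ is within $Cn^{-1/2}\log n$ of $n^{-1/2}\sum_i\psi_P(Z_i)-2\langle V_n,\nu\rangle$. The latter is a normalized sum of independent, bounded, centred variables, whose variance tends to $\sigma_\gamma^2(P)$ uniformly on $\mathcal P$. The Berry-Esseen theorem completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{p1}}

\noindent We apply Lemma \ref{poly} with $\rho=n^{-1/2}$. Together with uniform boundedness in probability, it shows that the polynomials $T_n$ are uniformly bounded on a ball around $p_0$, for large $n$. By repeated use of Bernstein's inequality, their derivatives of order $M$ are $O(n^{M/2-M\delta})$ on a smaller ball. Taking $M>1/\delta$, we obtain
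\[
nT_n(p_0+z/\sqrt n)=R_n(z)+o(1)
\]
locally uniformly in $z$, where $R_n$ is a polynomial of degree less than $M$. Also, $nH(p_n)\to H_2(h)$, where $H_2$ is a nonnegative quadratic form. By $(\mathscr A_2)$, $H_2$ is positive on nonzero perturbations that preserve both marginals.

Fix a norm on the polynomials of degree less than $M$, and put $b_n=1/(1+\|R_n\|)$. Along a subsequence, $b_n\to b$ and $b_nR_n\to R$, with $b+\|R\|=1$. Let $\xi$ have density $\varphi_{p_0}$. Under $p_n$,
\[
nb_n\big(T_n-H(p_n)\big)\stackrel{\mathscr D}{\longrightarrow}R(\xi+h)-bH_2(h).
\]
This is a quadratic problem in a Gaussian shift model, as in Bei and Navjeevan (2026). If the constants $s_n(h)$ existed, each of these limits would be centred normal, possibly with variance zero. Then $\E R(\xi+h)=bH_2(h)$ for all $h$. Gaussian convolution is injective on polynomials, so $R=b(H_2-\E H_2(\xi))$, and hence $b>0$. But then $R(\xi)$ is nonconstant and bounded below, so it is not normal. \hfill$\square$

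\subsection{Proof of Proposition \ref{p2}}

\noindent Fix $n$, and let $T$ be given by (\ref{ustat}), with error $\eps$ on the restricted class. For each cell $c$, choose points $z_{c,1},z_{c,2},\dots$ converging to that cell. Since no $x_a$ or $y_b$ is isolated, we can arrange that all first coordinates are distinct and all second coordinates are distinct.

Let $N\geq n$. Colour each set $\{j_1<\dots<j_d\}$ of integers greater than $N$ by the list of values $\lfloor Nh(z_{c_1,j_1},\dots,z_{c_d,j_d})\rfloor$, indexed by $c_1\le\dots\le c_d$. As $h$ is bounded, there are finitely many colours. Ramsey's theorem gives a monochromatic set of $(q+1)N$ integers. Cut it into consecutive blocks $I_0,\dots,I_q$ of size $N$, and put $A_c=\{z_{c,j}:j\in I_c\}$. At $d$ distinct points of $\bigcup_cA_c$, the value of $h$ is then determined up to $1/N$ by the cells to which these points are attached. Along a subsequence of $N$, these values converge. Their limits define a U-statistic $T^*$ of degree at most $d$ on the table.

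For $p\in\mathcal P\cap\Sigma$, let $P^{(N)}$ spread the mass of each cell $c$ uniformly over $A_c$. By continuity of $K$, $L$ and $f$, we have $H(P^{(N)})\to H(p)$, and $P^{(N)}\in\mathcal P$ for large $N$. The marginal atoms of $P^{(N)}$ have mass at most $1/N$, so $P^{(N)}$ eventually belongs to the restricted class. The probability of a tie tends to $0$, so the law of $T$ under $P^{(N)}$ converges to that of $T^*$ under $p$. Since $[1/\bar\sigma,\bar\sigma]$ is compact and $\Phi$ is continuous, $T^*$ has error at most $\eps$ at $p$. The lower bound of Theorem \ref{t3} on $\mathcal P\cap\Sigma$ now applies to $T^*$. \hfill$\square$

\end{document}
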